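# A short proof of the trace bound for generalized discriminant analysis on undersampled problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Janardan, Park and Park extended linear discriminant analysis to singular scatter matrices by minimizing $\text{trace}((S_b^L)^+S_w^L)$ under a rank constraint. Their main theorem is a sharp lower bound for this criterion in terms of generalized singular values. We prove the theorem in full generality with one change of basis and one scalar inequality. A factor of the pseudo-inverse can be rotated so that the transformation becomes triangular, after which the bound holds term by term. The proof needs no auxiliary lemma, trace minimization principle or interlacing theorem. It also identifies all cases of equality.

**Keywords:** Dimension reduction, generalized singular value decomposition, linear discriminant analysis, pseudo-inverse, QR factorization.

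## 1 Introduction

Linear discriminant analysis (LDA) looks for a few linear features that keep each cluster of a data set compact and keep different clusters apart [3]. Its classical criteria require an invertible scatter matrix. When there are more coordinates than data points, as is common for text and images, every scatter matrix is singular.

Howland, Jeon and Park [7] handled this case by means of the generalized singular value decomposition (GSVD). Ye, Janardan, Park and Park [14] then supplied an objective function for the method, the pseudo-inverse criterion $F_1$, and determined its minimum under a rank constraint. Their proof passes through a block partition and three lemmas, and ends at Fan's minimum principle [1]. (A journal version appeared as [15]. Our numbering and comparisons refer to the report [14] only.)

A different pseudo-inverse criterion, based on the total scatter, was studied by Ye [13], and Loog [10] described all of its optimizers. In matrix analysis, Fan's principle has been extended to positive semi-definite pencils [8, 9]. These extensions can be applied to $F_1$ after a normalization, but the essential inequality is then left to the cited result.

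Here we prove the main theorem of [14] directly. The underlying device is classical: a trace is evaluated in an orthonormal basis adapted to a nested sequence of subspaces. It goes back to Wielandt [12] and to Hersch and Zwahlen [6], and is explained by Fulton [2, Section 6]. Our observation is that, applied to a factor of the pseudo-inverse, it deals with the ordering of the generalized singular values and the singularity of both scatter matrices in one step. We are not aware of an earlier proof of the theorem along these lines.

The paper contains:

1. A direct proof of the lower bound [14, Theorem 3.2], for every reduced dimension and every admissible rank.
2. A proof that the bound is attained, covering [14, Corollaries 3.1 and 3.2].
3. A necessary and sufficient condition for equality.

Section 2 fixes the notation. Section 3 contains the results and their proofs. Section 4 compares the argument with other proofs, and Section 5 concludes.

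## 2 Discriminant analysis with singular scatter matrices

Let $a_1,\dots,a_n\in R^m$ be divided into $k$ clusters. Write $n_i$ and $c^{(i)}$ for the size and the mean of the $i$th cluster, and $c$ for the mean of all the points. Let $H_b\in R^{m\times k}$ have the columns $\sqrt{n_i}\,(c^{(i)}-c)$. Let $H_w\in R^{m\times n}$ have as its $j$th column the point $a_j$ minus the mean of its cluster. The between-cluster and within-cluster scatter matrices are

$$S_b=H_bH_b^T,\qquad S_w=H_wH_w^T.$$

For $G\in R^{m\times \ell}$, the reduced points $G^Ta_j$ have the scatter matrices $S_b^L=G^TS_bG$ and $S_w^L=G^TS_wG$. The problem posed in [14] is to minimize

$$F_1(G)=\text{trace}\left((S_b^L)^+S_w^L\right)\quad\text{subject to}\quad \text{rank}(G^TH_b)=\delta, \tag{1}$$

where $\delta$ is a positive integer and $^+$ denotes the Moore–Penrose pseudo-inverse.

We use two standard factorizations [5].

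- A positive semi-definite matrix of rank $\delta$ can be written as $U\Sigma U^T$, where $U^TU=I_\delta$ and $\Sigma$ is diagonal with positive diagonal entries. Its pseudo-inverse is $U\Sigma^{-1}U^T$.
- Every $\delta\times m$ matrix, of any rank, has a QR factorization $QR$, where $Q\in R^{\delta\times\delta}$ is orthogonal and $R$ is zero below its main diagonal.

## 3 Minimization of the generalized criterion

Section 3.1 defines the quantities that appear in the bound. The bound is proved in Section 3.2, and equality is treated in Section 3.3.

### 3.1 Generalized singular values

Put

$$t=\text{rank}\,[H_b\ \ H_w],\qquad q=\text{rank}(H_b),\qquad r=t-\text{rank}(H_w).$$

Our $q$ is written $r+s$ in [14]. The GSVD [11] of the pair $(H_b^T,H_w^T)$ provides a nonsingular $X\in R^{m\times m}$ and nonnegative numbers $\alpha_i,\beta_i$ with

$$X^TS_bX=D_1=\text{diag}(\alpha_1^2,\dots,\alpha_m^2),\qquad X^TS_wX=D_2=\text{diag}(\beta_1^2,\dots,\beta_m^2). \tag{2}$$

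Here $\alpha_i^2+\beta_i^2=1$ for $i\le t$, $\alpha_i=\beta_i=0$ for $i>t$, and

$$1=\alpha_1=\dots=\alpha_r>\alpha_{r+1}\ge\dots\ge\alpha_q>0=\alpha_{q+1}=\dots=\alpha_m .$$

The form (2) is elementary. A congruence takes $S_b+S_w$ to $\text{diag}(I_t,0)$. Both summands are positive semi-definite, so both then vanish outside the leading $t\times t$ block. Their leading blocks add up to $I_t$, so one orthogonal matrix diagonalizes both.

For $j\le q$, set $\lambda_j=(\beta_j/\alpha_j)^2=\alpha_j^{-2}-1$. These numbers are nondecreasing, and the first $r$ of them are zero. Hence, for each $j\le q$,

$$\beta_i^2\ \ge\ \lambda_j\,\alpha_i^2\qquad\text{for } j\le i\le m. \tag{3}$$

For $i\le q$ this says $\lambda_i\ge\lambda_j$, and for $i>q$ the right side is zero.

### 3.2 The lower bound on $F_1$

**Theorem 3.1** ([14, Theorem 3.2]) *Let $G\in R^{m\times\ell}$ satisfy $\text{rank}(G^TH_b)=\delta>0$. Then*

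$$F_1(G)\ \ge\ \sum_{j=1}^{\delta}\lambda_j=
\begin{cases}\displaystyle\sum_{j=r+1}^{\delta}\left(\frac{\beta_j}{\alpha_j}\right)^2 & \text{if } \delta\ge r+1,\\[2mm] 0&\text{if }\delta\le r.\end{cases} \tag{4}$$

**Proof** We have $\delta\le q$, and $S_b^L=(G^TH_b)(G^TH_b)^T$ has rank $\delta$. Write $S_b^L=U\Sigma U^T$ as in Section 2. For every orthogonal $Q\in R^{\delta\times\delta}$, the matrix $W=U\Sigma^{-1/2}Q$ satisfies

$$WW^T=(S_b^L)^+,\qquad W^TS_b^LW=I_\delta. \tag{5}$$

Take $Q$ from a QR factorization $(X^{-1}GU\Sigma^{-1/2})^T=QR$. Then $Y=X^{-1}GW$ equals $R^T$, so its entries satisfy $y_{ij}=0$ for $i<j$.

Since $GW=XY$, equations (2) and (5) give $Y^TD_1Y=I_\delta$ and $F_1(G)=\text{trace}(W^TS_w^LW)=\text{trace}(Y^TD_2Y)$. Therefore, by (3),

$$F_1(G)=\sum_{j=1}^{\delta}\sum_{i\ge j}\beta_i^2y_{ij}^2\ \ge\ \sum_{j=1}^{\delta}\lambda_j\sum_{i\ge j}\alpha_i^2y_{ij}^2=\sum_{j=1}^{\delta}\lambda_j\,(Y^TD_1Y)_{jj}=\sum_{j=1}^{\delta}\lambda_j. \tag{6}$$

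∎

### 3.3 Optimal transformations

We first show that the bound is attained. Let $X_\delta$ consist of the first $\delta$ columns of $X$, and let $\mathcal N$ be the span of its last $m-t$ columns. By (2), both $S_b$ and $S_w$ vanish on $\mathcal N$.

**Corollary 3.1** *Let $1\le\delta\le q$. Problem (1) is feasible if and only if $\ell\ge\delta$, and its minimum is then $\lambda_1+\dots+\lambda_\delta$. The minimum is attained by every*

$$G=X_\delta T+N, \tag{7}$$

*where $T\in R^{\delta\times\ell}$ has rank $\delta$ and the columns of $N$ lie in $\mathcal N$.*

**Proof** The matrix $G^TH_b$ has $\ell$ rows, so feasibility requires $\ell\ge\delta$. Suppose that $\ell\ge\delta$, and take $G$ as in (7). Let $A$ and $B$ be the leading $\delta\times\delta$ blocks of $D_1$ and $D_2$. Then $S_b^L=T^TAT$ and $S_w^L=T^TBT$. As $A$ is positive definite, $S_b^L$ has rank $\delta$, and $G$ is feasible.

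With $W$ as in (5), the square matrix $M=TW$ satisfies $M^TAM=I_\delta$, so $MM^T=A^{-1}$. Thus

$$F_1(G)=\text{trace}(M^TBM)=\text{trace}(BA^{-1})=\lambda_1+\dots+\lambda_\delta,$$

which is the minimum by Theorem 3.1. ∎

The choice $T=[I_\delta\ \ 0]$ gives [14, Corollary 3.1]. The choice $G=X_\delta$, together with the necessity of $\ell\ge\delta$, gives [14, Corollary 3.2].

Since (6) is a term-by-term comparison, it also yields a necessary condition for optimality.

**Proposition 3.1** *Let $\text{rank}(G^TH_b)=\delta>0$.*

1. *Equality holds in (4) if and only if the range of $GS_b^L$ has a basis $Z=[z_1,\dots,z_\delta]$ with $Z^TS_bZ=I_\delta$ and $S_wz_j=\lambda_jS_bz_j$ for all $j$.*
2. *Suppose that $\ell=\delta$, and that either $\delta=q$ or $\lambda_\delta<\lambda_{\delta+1}$. Then equality holds in (4) if and only if $G$ has the form (7).*

**Proof** Take $W$ and $Y$ from the proof of Theorem 3.1. The matrices $W$ and $S_b^L$ have the same range. By (5), the columns of $GW$ are therefore a basis of the range of $GS_b^L$, and $(GW)^TS_b(GW)=I_\delta$. By (3) and the triangular form of $Y$, equality in (6) is equivalent to

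$$(\beta_i^2-\lambda_j\alpha_i^2)\,y_{ij}=0\qquad\text{for all } i,j. \tag{8}$$

If $z_j$ is the $j$th column of $GW=XY$, then (8) reads $X^T(S_w-\lambda_jS_b)z_j=0$. This proves necessity in part 1.

Conversely, a basis as in part 1 has the form $Z=GWP$ with $P$ square, and $P^TP=Z^TS_bZ=I_\delta$. Hence $F_1(G)=\text{trace}(Z^TS_wZ)=\sum_{j\le\delta}\lambda_j$.

In part 2, the hypothesis makes $\beta_i^2-\lambda_j\alpha_i^2$ positive whenever $j\le\delta<i\le t$. So (8) forces rows $\delta+1,\dots,t$ of $Y$ to vanish. Now $W$ is square and nonsingular, so $G=XYW^{-1}=X_\delta T+N$, with the columns of $N$ in $\mathcal N$. The matrix $T$ has rank $\delta$ because $S_b^L=T^TX_\delta^TS_bX_\delta T$ does. The converse is Corollary 3.1. ∎

**Remark 3.1** The exact algorithm of [14] takes $\ell=\delta=q$ and returns $X_q$. By part 2, this minimizer is unique up to a nonsingular change of the reduced coordinates and the addition of columns from $\mathcal N$.

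## 4 Comparison between different proofs

All the arguments compared here may start from (2), which defines the numbers in the statement.

The proof in [14] splits $(X^{-1}G)^T$ into four blocks, replaces $S_w^L$ by $S_w^L+S_b^L$, and discards one block by positive semi-definiteness. It then applies its Lemma 3.4. The proof of that lemma uses a rescaling, a pseudo-inverse identity (Lemma 3.3) and a singular value decomposition, and arrives at an inequality of the form

$$\text{trace}(V^TCV)\ge\mu_1+\dots+\mu_\delta, \tag{9}$$

where $V^TV=I_\delta$ and $C$ is symmetric with eigenvalues $\mu_1\le\mu_2\le\cdots$. This is Fan's principle, and it is used there without a separate proof. Finally, the added term $S_b^L$ is removed by Lemma 3.2.

One could shorten this route by normalizing as in (5), deleting the coordinates with $\alpha_i=0$, rescaling the others, and applying (9). A proof of (9) must then still be supplied. One usual proof relies on Cauchy's interlacing theorem (see, for example, [4, Section 11]). Another diagonalizes $C$, shows that the squared row norms of $V$ lie in $[0,1]$ and add up to $\delta$, and then minimizes a linear function over all such weights.

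The proof of Theorem 3.1 has neither a reduction to the nonsingular case nor an appeal to (9). The directions in which $S_b$, $S_w$ or both vanish all satisfy (3), so they need no separate treatment. Nor does the case $\delta\le r$. Table 1 summarizes the differences.

| | Proof in [14] | Normalization and Fan's principle | Section 3.2 |
|---|---|---|---|
| Null directions | four-block partition | deleted, the rest rescaled | no separate step |
| Passage to $S_b+S_w$ and back | yes | no | no |
| Auxiliary results | three lemmas and (9) | (9) | none |
| Decisive inequality | (9) | (9) | scalar inequality (3) |

Table 1: Ingredients of the proofs of the lower bound, apart from standard factorizations

## 5 Conclusions

The pseudo-inverse $(S_b^L)^+$ determines its factor $W$ only up to an orthogonal matrix. Using this freedom to make $X^{-1}GW$ triangular reduces the main theorem of [14] to the ordering of the ratios $\beta_i/\alpha_i$. The argument holds for all ranks of the scatter matrices and for all reduced dimensions, and its single inequality determines the optimal transformations.
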